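# Higher-Order Optimal Clustering in Stochastic Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider single-linkage clustering of $M$ arms with $d$-dimensional parameters from bandit feedback, with error probability at most $\delta$. Let $L=\log(1/\delta)$. The known lower bound on the expected number of samples is about $T^*L$. The EBC algorithm of Chandran, Reddy and Bhashyam approaches the slope $T^*$ and solves an inner minimization at every sample. We determine the size of the next term. Our algorithm, Re-solving Bandit Clustering (RBC), solves only $O(M^2\log^2L)$ inner minimizations in total and attains the slope $T^*$ exactly under the assumptions of EBC. Under a second-moment condition it uses $T^*L+O(\sqrt L)$ samples. If the optimal allocation is also unique, it uses $T^*L+\kappa\sqrt L+o(\sqrt L)$ samples for an explicit $\kappa$ that no algorithm can improve. For exponential families and almost every instance, it uses at most $T^*(L+\frac{Md}{2}\log L)+O(1)$ samples, and we prove that a term of order $\log L$ is necessary.

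## I. Introduction

In Bandit Clustering (BC), a learner chooses which of $M$ data sources (arms) to sample, and stops once it can report their grouping with error probability at most $\delta$. Yang, Zhong and Tan [3] treat clusters of identical arms. Chandran, Reddy and Bhashyam [2] define clusters by single linkage, so that the arms of a cluster may differ. In [1] they extend this to vector-parametric distributions and propose the Efficient Bandit Clustering algorithm (EBC). With $L=\log(1/\delta)$, their main theorem states that
$$\limsup_{\delta\to0}\frac{\mathbb E[\tau_\delta]}{L}\le\frac1{1/T^*-\eta(\epsilon)},$$
where $T^*$ is the slope of the lower bound and $\eta(\epsilon)>0$ depends on a tuning parameter. For fixed $\epsilon$, this allows the *excess* $\mathbb E[\tau_\delta]-T^*L$ to be linear in $L$.

BC is a pure exploration problem, and the first-order theory of such problems is well developed, from Track-and-Stop [4] to the recent general results of Degenne and Serré [7]. Batched methods are studied in [8]. Less is known about the excess. For one-parameter exponential families, it is $\tilde O(L^{3/4})$ for Track-and-Stop [6]. The best general bound we know of is $O(\sqrt{L\log L})$, due to Degenne, Koolen and Ménard [5], for the same families. They also obtain $\tilde O(\sqrt L)$ with one inner minimization per sample.

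Finer expansions are known in other settings. Keener [9] and Lalley and Lorden [10] study second-order efficient sequential design with a *finite* parameter space. Without control of the sampling, square-root terms given by Gaussian maxima appear in multihypothesis testing [11], and a term $\frac12\log L$ appears in one-sided testing [12]. Recent work includes a second-order analysis of multiple testing [13] and a central limit theorem for the stopping time of a mean test [14]. These results do not cover adaptive sampling against a continuum of alternatives.

Our contributions are the following. 1) We propose Re-solving Bandit Clustering (RBC). It attains the slope $T^*$ under the assumptions of [1], with $O(M^2\log^2L)$ inner minimizations in place of order $L$. 2) Under a second-moment condition, its excess is $O(\sqrt L)$ on every instance. 3) When the optimal allocation is unique, we identify the optimal coefficient $\kappa$ of $\sqrt L$ by matching upper and lower bounds. A four-arm Gaussian example has $\kappa>0$. 4) For exponential families, the excess of RBC is $O(\log\log(1/\delta))$ outside a closed null set of instances. 5) We prove that this order cannot be improved on any set of instances of positive measure.

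All proofs are in the technical appendix. They use no result of [1].

## II. Problem Setup

Arm $m\in[M]$ produces i.i.d. samples with a positive density $P_m(\cdot\mid\theta_m)$. The parameter $\theta_m$ lies in a known compact convex set $\Theta\subset\mathbb R^d$ with nonempty interior. The instance is $\theta=(\theta_1,\dots,\theta_M)$. Single linkage (SLINK) merges the two closest clusters of parameters until $K$ remain, where $2\le K\le M-1$ is known.

An instance is *separated* if every merge distance is strictly smaller than every distance between two final clusters. Let $\Theta_c$ be the set of separated instances with partition $c$. These sets are relatively open in $\Theta^M$, and their union is dense and has full measure. For any $\lambda\in\Theta^M$, let $\mathcal C(\lambda)$ be a fixed partition $c$ with $\lambda\in\overline{\Theta_c}$. This is SLINK with ties broken by perturbation. The true instance is always assumed separated.

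**Definition 1.** An algorithm is *$\delta$-PC* if, on every separated $\theta$, its stopping time $\tau_\delta$ is almost surely finite and its output differs from $\mathcal C(\theta)$ with probability at most $\delta$.

Throughout, we assume the following for every arm.

1. $\log P_m(x\mid\rho)$ is twice differentiable in $\rho$, and $-\nabla_\rho^2\log P_m(x\mid\rho)\succeq\sigma^2I$ for some $\sigma>0$.
2. The score $\nabla_\rho\log P_m(X\mid\theta_m)$ has a finite third moment under $\theta_m$.
3. The divergence $D_m(\rho,\rho')=\mathrm{KL}\big(P_m(\cdot\mid\rho)\,\|\,P_m(\cdot\mid\rho')\big)$ is finite and continuous on $\Theta^2$.

These are Assumptions 1, 2, 4 and 5 of [1]. We write $\bar D=\max_m\max_{\Theta^2}D_m$. The finer results use one of two further conditions.

- **(M)** The envelope $B_m(x)=\sup_\rho|\nabla_\rho\log P_m(x\mid\rho)|$ satisfies $\sup_\rho\mathbb E_\rho[B_m(X)^2]<\infty$.
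- **(E)** Each arm is a minimal exponential family, $P_m(x\mid\rho)=h_m(x)e^{\rho\cdot\phi_m(x)-A_m(\rho)}$. The set $\Theta$ is semialgebraic (for example a box or a ball) and lies in the interior of the natural parameter space.

Condition (E) implies Assumptions 1–3 and (M).

## III. Lower bound

Define
$$\mathrm{Alt}(\theta)=\bigcup_{c\ne\mathcal C(\theta)}\overline{\Theta_c},\qquad \psi(u,\theta)=\min_{\lambda\in\mathrm{Alt}(\theta)}\sum_mu_mD_m(\theta_m,\lambda_m),$$
$$T^*(\theta)=\min\{|u|_1:\ u\in\mathbb R_+^M,\ \psi(u,\theta)\ge1\}.$$
By homogeneity, $T^*$ is the constant of [1, Theorem 1]. We call a minimizer $u^*$ an *optimal allocation*. Then $u^*/T^*$ is a vector of optimal arm pull proportions.

Write $\nu(f)=\int f\,d\nu$. Let $\mathcal N(\theta)$ be the set of positive measures $\nu$ on $\mathrm{Alt}(\theta)$ with total mass $T^*$ and $\int D_m(\theta_m,\lambda_m)\,d\nu(\lambda)=1$ for all $m$. Up to scaling, these are nature's optimal strategies in the game of [5]. For continuous $f$ on $\mathrm{Alt}(\theta)$, put
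$$\Phi(f)=\min\Big\{|u|_1:\ u\ge0,\ \sum_mu_mD_m(\theta_m,\lambda_m)\ge f(\lambda)\ \ \forall\lambda\in\mathrm{Alt}(\theta)\Big\}.$$

**Lemma 1.** Let $\theta$ be separated.

(a) For each $m$, some $\lambda\in\mathrm{Alt}(\theta)$ differs from $\theta$ only in arm $m$. Hence $\psi(u,\theta)\ge1$ implies $u_m\ge1/\bar D$.

(b) $\mathcal N(\theta)$ is nonempty. As $s\downarrow0$, $(\Phi(1+sf)-T^*)/s\to\max_{\nu\in\mathcal N(\theta)}\nu(f)$, uniformly over $f$ in any set that is compact in the supremum norm.

Under (M), let $\mathbb G_1,\dots,\mathbb G_M$ be independent centered continuous Gaussian processes on $\Theta$, where $\mathbb G_m$ has the covariance of $\rho\mapsto\log\frac{P_m(X\mid\theta_m)}{P_m(X\mid\rho)}$ under $\theta_m$. Put $\mathbb G^u(\lambda)=\sum_m\sqrt{u_m}\,\mathbb G_m(\lambda_m)$. If $u^*$ is unique, define
$$\kappa(\theta)=\mathbb E\Big[\max_{\nu\in\mathcal N(\theta)}\nu(\mathbb G^{u^*})\Big]\ge0 .$$

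**Theorem 1.** Every family of $\delta$-PC algorithms satisfies $\mathbb E_\theta[\tau_\delta]\ge T^*(L-3)$. If (M) holds and $u^*$ is unique, then
$$\liminf_{\delta\to0}\frac{\mathbb E_\theta[\tau_\delta]-T^*L}{\sqrt L}\ge\kappa(\theta).$$

The first inequality is the usual bound [4]. The second holds because all arms supply evidence against every $\nu\in\mathcal N(\theta)$ at the same rate. No sampling rule can therefore correct the random differences between these measures.

The next lemma describes typical instances. For $\varepsilon\in(0,1)$, let $u_\varepsilon(\theta)$ be the unique minimizer of $|u|_1+\varepsilon|u|^2$ subject to $u\ge0$ and $\psi(u,\theta)\ge1$.

**Lemma 2.** Under (E), there is an open set $\mathcal O\subset\mathbb R^{Md}$ of separated instances, of full measure in $\Theta^M$, such that each $\theta\in\mathcal O$ has a neighborhood $V$ with these properties.

(a) $T^*$ is $C^2$ on $V$.

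(b) $u_\varepsilon$ is Lipschitz on $V$, with one constant for all sufficiently small $\varepsilon$.

(c) There are $C^1$ maps $\lambda^1,\dots,\lambda^{M+1}:V\to\mathrm{Alt}(\theta)$, each of constant rank less than $Md$, such that for every $\theta'\in V$ some $\nu\in\mathcal N(\theta')$ is supported on the points $\lambda^j(\theta')$.

We prove Lemma 2 using o-minimality.

**Theorem 2.** Assume (E) and let $a<1/2$. For every family of $\delta$-PC algorithms, the Lebesgue measure of
$$\{\theta\text{ separated}:\ \mathbb E_\theta[\tau_\delta]\le T^*(\theta)(L+a\log L)\}$$
tends to $0$ as $\delta\to0$. Consequently, for almost every $\theta$,
$$\limsup_{\delta\to0}\frac{\mathbb E_\theta[\tau_\delta]-T^*L}{\log L}\ge\frac{T^*}2 .$$

The proof adapts Rissanen's counting argument [15] to curves of instances that share a closest alternative.

## IV. Re-solving Bandit Clustering Algorithm (RBC) and its performance analysis

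We take $L\ge2$. For larger $\delta$, run the algorithm with $\delta=e^{-2}$. Set
$$\beta=L+\tfrac{Md}2\log L,\qquad J=\lceil\log_2L\rceil,\qquad n_0=\lceil L/(2\bar D)\rceil .$$
Let $\ell_t(\lambda)$ be the log-likelihood of the first $t$ samples, and $\hat\theta(t)$ its maximizer over $\Theta^M$.

> **Algorithm 1: RBC**
>
> 1. Pull every arm $n_0$ times.
> 2. For $k=0,\dots,J-1$: find $n^k$ minimizing $H_k$ in (2) over the box $[0,L\log L]^M$ to within $\beta^{-2}$. Pull each arm $m$ another $\lceil n^k_m/2\rceil$ times.
> 3. For $j=0,1,2,\dots$: pull every arm until it has received $2^j$ samples in this step. Stop if (3) holds.
> 4. Output $\mathcal C(\hat\theta(\tau_\delta))$.

**Sampling rule.** At the start of stage $k$, let $N^k$ be the vector of counts, $t_k=|N^k|_1$ and $\hat\theta^k=\hat\theta(t_k)$. Put $G_k(\lambda)=\ell_{t_k}(\hat\theta^k)-\ell_{t_k}(\lambda)\ge0$. We forecast the evidence after $n$ further pulls by
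$$Z_k(n)=\min_{\lambda\in\mathrm{Alt}(\hat\theta^k)}\Big[G_k(\lambda)+\sum_mn_mD_m(\hat\theta^k_m,\lambda_m)\Big].\tag{1}$$
The objective is
$$H_k(n)=|n|_1+\frac{|N^k+n|^2}{\beta^2}+(\log L)\,\big(\beta-Z_k(n)\big)_+ .\tag{2}$$
Thus RBC finds a cheapest plan that raises the forecast to $\beta$, carries out half of it, and plans again. The quadratic term keeps the plan stable. Re-solving a deterministic relaxation is an idea known from revenue management [16].

**Stopping rule.** Let $q_t$ be the average of $e^{\ell_t}$ over $\Theta^M$, which is a product of $M$ integrals of dimension $d$. RBC stops when
$$\log q_t-\max_{\lambda\in\mathrm{Alt}(\hat\theta(t))}\ell_t(\lambda)\ge L.\tag{3}$$
This is the standard mixture likelihood ratio test [17].

**Declaration rule.** RBC reports the SLINK partition of its final estimate.

An *oracle call* is one evaluation of a minimum of the form (1), together with a minimizer. Checking (3) takes one call, with $n=0$.

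**Remark 1.** For exponential families with an interior estimate, $Z_k(n)=\psi(N^k+n,\hat\theta^k)$. This is the inner problem that EBC solves at every sample. In general, the objective in (1) is the sum of the likelihood ratio and weighted divergence objectives of [1]. We count oracle calls and make no claim about the cost of one call.

**Theorem 3.** RBC is $\delta$-PC. On each separated instance, as $\delta\to0$, it uses $O(\log L)$ batches and $O(M^2\log^2L)$ oracle calls in expectation.

**Theorem 4.** Let $\theta$ be separated. As $\delta\to0$, RBC satisfies the following.

(a) $\mathbb E_\theta[\tau_\delta]=T^*L+o(L)$.

(b) Under (M), $\mathbb E_\theta[\tau_\delta]\le T^*L+O(\sqrt L)$. If moreover $u^*$ is unique, then
$$\mathbb E_\theta[\tau_\delta]=T^*L+\kappa(\theta)\sqrt L+o(\sqrt L).$$

(c) Under (E), for every $\theta\in\mathcal O$,
$$\mathbb E_\theta[\tau_\delta]\le T^*\Big(L+\frac{Md}2\log L\Big)+O(1).$$

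For (a) and (b), we show that the plan halves at each stage, up to the forecast error of the last batch. For (c), we show that the plans follow a Lipschitz target until only a few samples remain. The fluctuations of order $\sqrt L$ then enter linearly and have mean zero.

## V. An Example

Take four unit-variance Gaussian arms, $\Theta=[-1,5]$, $K=3$ and $\theta=(0,0,3,4)$. The clusters are $\{1,2\},\{3\},\{4\}$.

If $\theta+h\in\mathrm{Alt}(\theta)$, some pair other than $\{1,2\}$ is at least as close as $\{1,2\}$. For the pair $\{3,4\}$ this forces $|h|_1\ge1$, and for any other pair it forces $|h|_1\ge3/2$. So for $u=(8,8,8,8)$,
$$\textstyle\sum_mu_mh_m^2/2=4|h|^2\ge|h|_1^2\ge1,$$
with equality exactly at $h^\pm=\frac14(\pm1,\mp1,1,-1)$.

Conversely, let $\psi(u,\theta)\ge1$ and put $a_m=u_m^{-1}/\sum_lu_l^{-1}$. Then $\theta+(a_1,-a_2,a_3,-a_4)\in\mathrm{Alt}(\theta)$, which gives $\sum_mu_m^{-1}\le1/2$. Hence $T^*=32$, and $u^*=(8,8,8,8)$ is unique.

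The set $\mathcal N(\theta)$ consists of all measures of mass $32$ on the two points $\theta+h^\pm$. Also $\mathbb G_m(\rho)=(\theta_m-\rho)g_m$ with independent standard normal $g_m$. Therefore $\kappa=8\sqrt8\,\mathbb E|g_1-g_2|=32\sqrt{2/\pi}$. By Theorems 1 and 4(b), the optimal expected sample size on this instance is
$$32L+32\sqrt{2L/\pi}+o(\sqrt L).$$
In particular, the exceptional set in Theorem 4(c) cannot be removed.

## VI. Conclusion

RBC is asymptotically optimal with a number of oracle calls polylogarithmic in $L$. Its excess has the optimal order $\sqrt L$ in general, and the optimal order $\log L$ on almost every exponential-family instance. Two constants remain undetermined: the coefficient of $\log L$, which lies between $T^*/2$ and $MdT^*/2$, and the coefficient of $\sqrt L$ when $u^*$ is not unique. Our bounds are asymptotic, with instance-dependent constants, and we have not tested RBC numerically.

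## References

[1] G. D. Chandran, K. S. Reddy, S. Bhashyam, "Efficient clustering in stochastic bandits," arXiv:2601.09162.

[2] G. D. Chandran, K. S. Reddy, S. Bhashyam, "Online clustering of data sequences with bandit information," arXiv:2501.11421.

[3] J. Yang, Z. Zhong, V. Y. F. Tan, "Optimal clustering with bandit feedback," *JMLR*, 2024.

[4] A. Garivier, E. Kaufmann, "Optimal best arm identification with fixed confidence," *COLT*, 2016.

[5] R. Degenne, W. M. Koolen, P. Ménard, "Non-asymptotic pure exploration by solving games," *NeurIPS*, 2019.

[6] R. Poiani, M. Bernasconi, A. Celli, "Non-asymptotic analysis of (Sticky) Track-and-Stop," arXiv:2505.22475.

[7] R. Degenne, G. Serré, "The optimal rates of sequential testing and bandit identification," arXiv:2612.05673.

[8] A. Tuynman, R. Degenne, "The batch complexity of bandit pure exploration," arXiv:2502.01425.

[9] R. Keener, "Second order efficiency in the sequential design of experiments," *Ann. Statist.*, 1984.

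[10] S. P. Lalley, G. Lorden, "A control problem arising in the sequential design of experiments," *Ann. Probab.*, 1986.

[11] V. P. Dragalin, A. G. Tartakovsky, V. V. Veeravalli, "Multihypothesis sequential probability ratio tests II," *IEEE Trans. Inf. Theory*, 2000.

[12] M. Pollak, "Optimality and almost optimality of mixture stopping rules," *Ann. Statist.*, 1978.

[13] J. Liu, Y. Song, "Sequential multiple testing: A second-order asymptotic analysis," arXiv:2603.04685.

[14] V. Deep, S. Agrawal, "Beyond first-order asymptotics in sequential mean testing," arXiv:2606.04520.

[15] J. Rissanen, "Universal coding, information, prediction, and estimation," *IEEE Trans. Inf. Theory*, 1984.

[16] S. Jasin, S. Kumar, "A re-solving heuristic with bounded revenue loss for network revenue management with customer choice," *Math. Oper. Res.*, 2012.

[17] H. Robbins, "Statistical methods related to the law of the iterated logarithm," *Ann. Math. Statist.*, 1970.

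[18] A. W. van der Vaart, J. A. Wellner, *Weak Convergence and Empirical Processes*, Springer, 1996.

[19] L. van den Dries, C. Miller, "Geometric categories and o-minimal structures," *Duke Math. J.*, 1996.

[20] S. Bubeck, "Convex optimization: Algorithms and complexity," *Found. Trends Mach. Learn.*, 2015.

# Technical Appendix

Fix a separated $\theta$. Write $\Lambda=\mathrm{Alt}(\theta)$, $\mathcal N=\mathcal N(\theta)$ and $D(\lambda)=(D_m(\theta_m,\lambda_m))_m$. Positive constants $C,c$ may depend on the model and on $\theta$, but not on $\delta$ or on the stage. We use $\|\cdot\|$ for the supremum norm and $\|\cdot\|_p$ for the $L^p$ norm. Asymptotic estimates are for sufficiently large $L$.

## Appendix A: Preliminaries

Let $f_m(x,\rho)=\log P_m(x\mid\theta_m)-\log P_m(x\mid\rho)$, and let $g_m(x)$ be the score at $\theta_m$. Over the first $n$ samples of arm $m$, define:

- $S_{m,n}(\rho)$, the sum of $f_m(\cdot,\rho)$;
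- $\Xi_{m,n}(\rho)=S_{m,n}(\rho)-nD_m(\theta_m,\rho)$;
- $\xi_{m,n}$, the sum of $g_m-\mathbb Eg_m$.

For a count vector $N$, put $\xi_N=(\xi_{m,N_m})_m$ and
$$S_N(\lambda)=\sum_mS_{m,N_m}(\lambda_m)=N\cdot D(\lambda)+\Xi_N(\lambda).$$
If $N$ is the count vector at a stopping time $\tau$ with finite mean, Wald's identities give
$$\mathbb E\,\Xi_N(\lambda)=0,\qquad\mathbb E\,\xi_N=0,\qquad\mathbb E|\xi_N|^2\le C\,\mathbb E\tau.\tag{4}$$

As $s\downarrow0$, the quotient $f_m(X,\theta_m+s(\rho-\theta_m))/s$ has nonnegative mean and decreases to $-g_m\cdot(\rho-\theta_m)$. Hence $\mathbb Eg_m\cdot(\rho-\theta_m)\le0$, and strong convexity gives
$$S_{m,n}(\rho)\ge-\xi_{m,n}\cdot(\rho-\theta_m)+\frac{n\sigma^2}2|\rho-\theta_m|^2\ge-\frac{|\xi_{m,n}|^2}{2n\sigma^2}.\tag{5}$$
In particular $D_m(\theta_m,\rho)\ge\sigma^2|\rho-\theta_m|^2/2$, so $T^*$ is finite and locally bounded on separated instances. For the estimate $\hat\theta_{m,n}$ from $n$ samples,
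$$|\hat\theta_{m,n}-\theta_m|\le\frac{2|\xi_{m,n}|}{n\sigma^2},\qquad\Big\|\sup_{j\ge n}\frac{|\xi_{m,j}|}j\Big\|_3\le\frac C{\sqrt n}.\tag{6}$$
The first bound follows from (5). The second follows from Doob's inequality for reverse martingales and the Marcinkiewicz–Zygmund inequality.

We also have
$$\mathbb E|f_m(X,\rho)|\le D_m(\theta_m,\rho)+C|\rho-\theta_m|,\qquad\mathbb E\sup_\rho\big(-\Xi_{m,n}(\rho)\big)=o(n).\tag{7}$$
The first bound holds because $f_m\ge-|g_m||\rho-\theta_m|$. For the second, fix $\eta>0$. By monotone convergence and compactness, $\Theta$ is covered by finitely many relative balls $V$ with $\mathbb E\inf_Vf_m(X,\cdot)\ge\sup_VD_m(\theta_m,\cdot)-\eta$. Apply the $L^1$ law of large numbers to each $\inf_Vf_m$, and let $\eta\to0$.

Now assume (M). Then $f_m(x,\cdot)$ is $B_m(x)$-Lipschitz. A class indexed by a bounded Euclidean set, with a square-integrable Lipschitz constant and envelope, is Donsker, and the norm of its empirical process is bounded in $L^2$ [18, Theorems 2.5.6, 2.7.11, 2.14.2, 2.14.5]. With Doob's inequality, this gives
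$$\mathbb E\max_{j\le n}\|\Xi_{m,j}\|^2\le Cn,\qquad \Xi_N/\sqrt L\Rightarrow\mathbb G^u\ \text{ whenever }N/L\to u\text{ in probability}.\tag{8}$$
Here $u$ is deterministic. To pass from deterministic to random counts, apply the first bound to the increments over the windows $|n-Lu_m|\le\eta L$ and let $\eta\to0$.

Finally, writing $P_\rho$ for the density, we have $|P_\rho-P_{\theta_m}|\le|\rho-\theta_m|B_m(P_\rho+P_{\theta_m})$. Thus (M) gives
$$|D_m(\rho,\rho')-D_m(\theta_m,\rho')|\le D_m(\rho,\theta_m)+\int|P_\rho-P_{\theta_m}|\,|f_m(\cdot,\rho')|\le C|\rho-\theta_m|.\tag{9}$$

## Appendix B: Proof of Lemma 1

(a) Replace $\theta_m$ by $\theta_l$, where $l$ is in another cluster. The resulting instance is a limit of instances whose pairwise distances are distinct and whose closest pair is $\{m,l\}$. These are separated, and SLINK joins $m$ and $l$ in them because $K<M$.

(b) The map $\Phi$ is sublinear, monotone and $T^*$-Lipschitz on $C(\Lambda)$. A signed measure $\nu$ satisfies $\nu\le\Phi$ if and only if $\nu\ge0$ and $\nu(D_m)\le1$ for all $m$, where $D_m$ denotes the $m$th coordinate of $D$. Necessity follows by testing on $f\le0$ and $f=D_m$. Sufficiency follows by integrating $f\le u\cdot D$.

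The subdifferential of $\Phi$ at $1$ consists of the measures $\nu\le\Phi$ with $\nu(1)=T^*$. For such a measure,
$$T^*=\nu(1)\le\sum_mu^*_m\nu(D_m)\le T^*.$$
Since every $u_m^*>0$, it follows that $\nu(D_m)=1$ for all $m$. So the subdifferential equals $\mathcal N$.

A continuous convex function has a nonempty subdifferential, and its directional derivative is the maximum over that set. The difference quotients are $T^*$-Lipschitz in $f$, so they converge uniformly on compact sets. ∎

## Appendix C: Proof of Theorem 1

We may assume $\mathbb E\tau<\infty$. Let $N$ be the final count vector, $S=S_N$ and $\Xi=\Xi_N$. Let $\mathcal A$ be the event of stopping with output $\mathcal C(\theta)$. Then
$$\mathbb P_\lambda(\mathcal A)=\mathbb E\big[\mathbf 1_{\mathcal A}e^{-S(\lambda)}\big]\le\delta\qquad(\lambda\in\Lambda).\tag{10}$$
For separated $\lambda$ this is the $\delta$-PC property. Fatou's lemma extends it to all of $\Lambda$. Also $\mathbb Ee^{-S(\lambda)}\le1$.

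By Jensen's inequality, both expectation bounds remain true with $\mu(S)$ in place of $S(\lambda)$, for any probability measure $\mu$ on $\Lambda$. Splitting on $\mathcal A$ and using $y_+\le e^y$, we get
$$\mathbb P\big(\mu(S)<L-x\big)\le\delta+e^{-x},\qquad\mathbb E\big(L-\mu(S)\big)_+\le1+\delta L+1\le3.\tag{11}$$

Fix $\nu_1\in\mathcal N$ and put
$$U=\nu_1(S)-T^*L=\tau+\nu_1(\Xi)-T^*L.$$
By (4) and (11), $\mathbb EU=\mathbb E\tau-T^*L$ and $\mathbb EU_-\le3T^*$. This proves the first claim.

For the second, it suffices to consider a sequence $\delta\to0$ along which $\mathbb E\tau\le T^*L+O(\sqrt L)$. By (8), $\|\Xi\|=O_P(\sqrt L)$. Hence $\tau/L\ge T^*-o_P(1)$. Together with the bound on the mean, this gives $\tau/L\to T^*$ in probability.

Apply (11) to the point masses on a finite net of $\Lambda$. By uniform continuity of $D$, we obtain $\psi(N/L,\theta)\ge1-o_P(1)$. Compactness and uniqueness now give $N/L\to u^*$ in probability. Thus $\Xi/\sqrt L\Rightarrow\mathbb G^{u^*}$.

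For $\nu_2,\dots,\nu_r\in\mathcal N$, we have $U=\nu_i(S)-T^*L+(\nu_1-\nu_i)(\Xi)$. By (11),
$$U_+\ge\max_{i\le r}(\nu_1-\nu_i)(\Xi)-O_P(1).$$
Fatou's lemma, the bound on $\mathbb EU_-$ and the symmetry of $\mathbb G^{u^*}$ yield
$$\liminf\frac{\mathbb EU}{\sqrt L}\ge\mathbb E\max_{i\le r}\nu_i(\mathbb G^{u^*}).$$
Let the $\nu_i$ run through a countable weakly dense subset of $\mathcal N$. ∎

## Appendix D: Proof of Lemma 2

We use the o-minimal structure $\mathbb R_{\rm an}$. It contains the semialgebraic sets and the restrictions of analytic functions to compact boxes, and it is closed under first-order definitions. We need these facts [19].

- The domain of a definable map has a finite cylindrical cell decomposition such that the map is $C^2$ on each cell. Cells that are not open are null sets.
- A definable function of one variable is piecewise monotone. In a definable family, the number of pieces is uniformly bounded.
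- A definable family of nonempty sets has a definable selection.

Under (E), $D_m$ is analytic near $\Theta^2$ and each $\Theta_c$ is semialgebraic. So $T^*$ and $(\theta,\varepsilon)\mapsto u_\varepsilon(\theta)$ are definable on the open set $\Omega$ of interior separated instances. It suffices to prove each property on an open subset of $\Omega$ of full measure. Cell decomposition gives (a).

(b) Comparison with $u^*$ gives
$$|u_\varepsilon(\theta)|_1\le T^*(\theta)+\varepsilon T^*(\theta)^2.\tag{12}$$
Decompose $\Omega\times(0,1)$ into cells on which $u$ is $C^1$. Over each open base cell $\Omega'$, the lowest cell is $\{0<\varepsilon<\varepsilon_0(\theta)\}$, with $\varepsilon_0$ continuous and positive.

Take a closed cube $V\subset\Omega'$ and $\varepsilon<\min_V\varepsilon_0$. On every axis-parallel segment of $V$, each coordinate of $u_\varepsilon$ is uniformly bounded and has a uniformly bounded number of monotone pieces. Its total variation there is therefore uniformly bounded. Hence $\int_V|\partial_\theta u_\varepsilon|\le C$, uniformly in $\varepsilon$.

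By piecewise monotonicity, $\lim_{\varepsilon\downarrow0}|\partial_\theta u_\varepsilon(\theta)|$ exists in $[0,\infty]$. By Fatou's lemma it is finite almost everywhere. So the definable function
$$\theta\mapsto\sup_{0<\varepsilon\le\varepsilon_0(\theta)/2}|\partial_\theta u_\varepsilon(\theta)|$$
is finite almost everywhere. It is then continuous, and so locally bounded, on an open set of full measure. This proves (b).

(c) By Carathéodory's theorem, some $\nu\in\mathcal N(\theta)$ is a sum of $M+1$ point masses with positive weights, repetitions allowed. Select its atoms $\lambda^j(\theta)$ definably. On an open set of full measure, these maps are $C^1$ with locally constant rank.

Since $\nu(u^*\cdot D)=\nu(1)$, every atom minimizes $u^*\cdot D$ over $\Lambda$. This function is convex and vanishes at $\theta$, so it strictly decreases when an atom moves toward $\theta$. Hence the atoms lie in the boundary of $\Lambda$ in $\mathbb R^{Md}$. The closed set $\Lambda$ is locally independent of $\theta$, and its boundary has empty interior. So no $\lambda^j$ has rank $Md$. ∎

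## Appendix E: Proof of Theorem 2

We may assume $a>0$. Choose $a<a'<a''<1/2$ and put $r=L^{-a''}$. Let $V$ be a small closed ball as in Lemma 2, contained in one $\Theta_c$. Write $S^\theta$ for the final log-likelihood ratio with reference instance $\theta$. For $\lambda\in\Lambda$, let
$$F_\lambda=\{\theta\in V:\ \mathbb E_\theta\tau<\infty,\ \mathbb E_\theta S^\theta(\lambda)\le L+a\log L\}.$$

*Step 1: $\mathbb P_\theta(|\hat\theta(\tau)-\theta|>r)\to0$, uniformly on $V$.* Apply (11) to the alternative in Lemma 1(a). Its log-likelihood ratio is at least $3L/4$ with probability tending to one. If also $N_m<L/(2\bar D)$, its centered part is at least $L/4$. This has probability $O(1/L)$ by Kolmogorov's inequality. So, with probability tending to one, all $N_m\ge L/(2\bar D)$, and (6) gives the claim. Under (E), all moment bounds used here are uniform in $\theta$.

*Step 2: each $F_\lambda$ is covered by $CL^{a'}$ balls of radius $2r$.* For $\theta\in F_\lambda$, (11) and Markov's inequality give
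$$\mathbb P_\theta\big(S^\theta(\lambda)>L+a'\log L\big)\le\frac{a\log L+3}{a'\log L}.$$
Therefore the event
$$\mathcal A_\theta=\mathcal A\cap\{|\hat\theta(\tau)-\theta|\le r\}\cap\{S^\theta(\lambda)\le L+a'\log L\}$$
has $\mathbb P_\theta(\mathcal A_\theta)\ge c$, with $c$ depending only on $a$ and $a'$. Changing measure gives $\mathbb P_\lambda(\mathcal A_\theta)\ge c\delta L^{-a'}$. For instances more than $2r$ apart, these events are disjoint subsets of $\mathcal A$. By (10), a family of such instances in $F_\lambda$ has at most $L^{a'}/c$ members. A maximal family gives the cover.

*Step 3: integration.* Suppose $\theta\in V$ and $\mathbb E_\theta\tau\le T^*(L+a\log L)$. The measure in Lemma 2(c) has mass $T^*$ and satisfies $\mathbb E_\theta\nu(S^\theta)=\mathbb E_\theta\tau$. Hence $\theta\in F_{\lambda^j(\theta)}$ for some $j$.

By the constant rank theorem, there are local $C^1$ coordinates in which $\lambda^j$ does not depend on the last coordinate. By Step 2, each line in that direction meets $\{\theta:\theta\in F_{\lambda^j(\theta)}\}$ in a set of length $O(L^{a'-a''})$. By Fubini's theorem, the measure in Theorem 2 tends to zero in a neighborhood of each point of $\mathcal O$. Finitely many such neighborhoods cover all but an arbitrarily small measure of $\Theta^M$.

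The last assertion follows from Fatou's lemma along a sequence $\delta\to0$, for each rational $a<1/2$. ∎

## Appendix F: Proof of Theorem 3

We first bound the length of Step 3 of the algorithm. The mixture satisfies
$$\log q_t-\ell_t(\theta)\ge-\alpha\log(1+Q_t)-C_0\tag{13}$$
in each of the following two forms.

*General form.* Take $\alpha=Md$, and let $Q_t$ be the sum, over the samples so far, of the average of $|f_m(X,\rho)|$ over $\rho\in\Theta$. By (7), the summands have bounded means. Restrict the integral defining $q_t$ to $\theta+r(\Theta^M-\theta)$. Convexity gives $S(\theta+r(\lambda-\theta))\le rS(\lambda)$. By Jensen's inequality, $q_te^{-\ell_t(\theta)}\ge r^{Md}e^{-rQ_t}$. Take $r=1/(1+Q_t)$.

*Under (E), with $\theta$ interior.* Take $\alpha=Md/2$ and $Q_t=t$. Restrict the integral to the ball of radius $c/\sqrt{1+t}$ around $\theta$ and use Jensen's inequality. The linear part of $S$ averages to zero, and the remainder is at most $C$.

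Define the deficit at the end of Step 2 by
$$\Delta=\Big(L+C_0+\alpha\log(1+Q_{t_J})-\min_\Lambda S_{N^J}\Big)_+ .$$

**Lemma 3.** For every $L\ge2$, $\mathbb E[\tau-t_J]\le C(1+\mathbb E\Delta)$.

*Proof.* Let $S'_n$ and $Q'_n$ be the contributions of the first $n$ samples of every arm in Step 3. Put $W_n=\min_\Lambda S'_n-\alpha\log(1+Q'_n)$.

If $W_n\ge\Delta$, then (13) gives $\log q_t-\ell_t\ge L$ on $\Lambda$. Since $\log q_t\le\ell_t(\hat\theta(t))$, we have $\hat\theta(t)\notin\Lambda$. Thus $\mathrm{Alt}(\hat\theta(t))=\Lambda$, and (3) holds.

On $\Lambda$, $\sum_mD_m\ge1/T^*$. By (7), there is a power of two $h$ with $\mathbb E\min_\Lambda S'_h>0$. Truncate $\min_\Lambda S'_h$ from above so that its mean stays positive. By the first inequality in (5), the truncated variable has a third moment. For multiples $n$ of $h$, $\min_\Lambda S'_n$ is at least a sum of $n/h$ independent copies of it.

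Also $\mathbb P(\alpha\log(1+Q'_n)>cn)\le(1+Cn)e^{-cn/\alpha}$. With the Marcinkiewicz–Zygmund inequality, we obtain $\mathbb P(W_n<cn)\le Cn^{-3/2}$ for some $c>0$ and all powers of two $n$. The number of samples per arm in Step 3 is at most
$$1+\frac{2\Delta}c+\sum_{j\ge0}2^{j+1}\mathbf 1\{W_{2^j}<c2^j\}.$$
Take expectations. ∎

*Proof of Theorem 3.* By construction, $t_J\le CL\log^2L$. Let $\gamma=-\min_{\Theta^M}S_{N^J}$. By (4) and (5),
$$\mathbb E\gamma\le C\,\mathbb Et_J/L.\tag{14}$$
Hence $\mathbb E\Delta=O(L)$, and Lemma 3 shows that $\tau$ is finite almost surely.

If the output is wrong, then $\theta\in\mathrm{Alt}(\hat\theta(\tau))$, so $q_\tau e^{-\ell_\tau(\theta)}\ge1/\delta$. The process $q_te^{-\ell_t(\theta)}$ is a nonnegative martingale of mean one. Ville's inequality bounds the probability of this event by $\delta$.

The function $Z_k$ is concave, and a minimizer in (1) supplies a supergradient. So one oracle call gives the value and a subgradient of the convex function $H_k$. The ellipsoid method minimizes a convex function bounded by $B$ on an $M$-dimensional cube to accuracy $\eta$ with $O(M^2\log(MB/\eta))$ such calls [20, Theorem 2.4]. Here $B$ and $1/\eta$ are polynomial in $L$, and there are $J$ stages. By Lemma 3 and Jensen's inequality, Step 3 adds $O(\log L)$ batches and calls in expectation. ∎

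## Appendix G: Proof of Theorem 4

We first derive a recursion for the size of the plans (Lemma 4), and then use it to prove the three parts in turn.

Define $n^J$ in the same way as the other plans, for the analysis only. Let $\mathcal F_k$ be the history at time $t_k$, and put $r_k=2^{-k}L\ge1/2$. Define
$$\mathcal E_k=\{|\xi_{m,N^j_m}|\le L^{-1/8}N^j_m\ \text{ for all }m\text{ and all }j\le k\},$$
$$\epsilon_k=L^{-1/2}+\max_m\|D_m(\hat\theta^k_m,\cdot)-D_m(\theta_m,\cdot)\|.$$
By (6), $\mathbb P(\mathcal E_J^c)\le CL^{-9/8}$. On $\mathcal E_k$, we have $|\hat\theta^k-\theta|\le CL^{-1/8}$. So on this event $\mathrm{Alt}(\hat\theta^k)=\Lambda$, and $\epsilon_k=o(1)$ uniformly.

Put $v_k=(\beta-Z_k(n^k))_+$ and $R_k=(|n^k|_1+v_k\log L)\mathbf 1_{\mathcal E_k}$. For $k\ge1$, let $b^k=N^k-N^{k-1}$, and let $S^{(k)},\Xi^{(k)},\xi^{(k)}$ be the contributions of this batch. The forecast errors are
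$$z_0=\sup(-\Xi_{N^0}),\qquad z_k=\sup(-\Xi^{(k)})+|S^{(k)}(\hat\theta^{k-1})|,$$
with suprema over $\Theta^M$. For a sufficiently large constant $C$, put
$$e_0=C(\epsilon_0L+z_0+1)\mathbf 1_{\mathcal E_0},\qquad e_k=C\big((\epsilon_{k-1}+\epsilon_k)R_{k-1}+z_k+1\big)\mathbf 1_{\mathcal E_k}.$$

**Lemma 4.** We have $R_k\le CL$. On $\mathcal E_k$, if $n\ge0$, $y\ge0$ and $G_k+n\cdot D\ge\beta-y$ on $\Lambda$, then
$$R_k\le|n|_1+C(\epsilon_k|n|_1+y+1).\tag{15}$$
On $\mathcal E_0$, $t_0+R_0\le T^*\beta+e_0$. On $\mathcal E_{k+1}$,
$$R_{k+1}\le\tfrac12R_k+e_{k+1},\qquad t_{k+1}+R_{k+1}\le t_k+R_k+e_{k+1}.\tag{16}$$

*Proof.* Work on $\mathcal E_k$ and fix an optimal allocation $u^*$. For $n\ge0$, define
$$n'=n+2\big(\beta-Z_k(n)\big)_+u^*.\tag{17}$$
Since $T^*\epsilon_k\le1/2$, we have $Z_k(n')\ge\beta$. If $n'$ lies in the box, near-optimality of $n^k$ and the bound $t_k\le CL\log^2L$ give
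$$R_k\le H_k(n')-\frac{|N^k|^2}{\beta^2}+1\le(1+L^{-1/2})|n'|_1+1.$$
For $n=0$ the vector $n'$ is in the box, so $R_k\le CL$. The bound on $R_k$ therefore also holds when $n'$ is outside the box, because then $|n'|_1>L\log L$. Under the hypothesis of (15), $\beta-Z_k(n)\le y+\epsilon_k|n|_1$. This proves (15).

For $k=0$, take $n=\beta u^*-N^0$, which is nonnegative by Lemma 1(a). Since $G_0\ge S_{N^0}$, (15) applies with $y=z_0$.

For (16), the inequality $\ell_{t_{k+1}}(\hat\theta^{k+1})\ge\ell_{t_{k+1}}(\hat\theta^k)$ gives $G_{k+1}\ge G_k+b^{k+1}\cdot D-z_{k+1}$. Since $b^{k+1}\ge n^k/2$,
$$G_{k+1}+\tfrac12n^k\cdot D\ge\beta-v_k-\epsilon_k|n^k|_1-z_{k+1}\quad\text{on }\Lambda.$$
Apply (15) with $n=n^k/2$. Then use $Cv_k\le\frac12v_k\log L$ and $|b^{k+1}|_1\le\frac12R_k+M$. ∎

We have $S_{N^J}=G_J-\gamma$ and $G_J\ge0$. On $\mathcal E_J$, also $\min_\Lambda G_J\ge\beta-CR_J$. Hence
$$\Delta\le C_0+\big(\alpha\log(1+Q_{t_J})-\tfrac{Md}2\log L\big)_++\gamma+CR_J+\beta\mathbf 1_{\mathcal E_J^c}.$$
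Moreover $\mathbb E[(t_J+\beta)\mathbf 1_{\mathcal E_J^c}]=o(1)$. Lemma 3 and (14) now give
$$\mathbb E\tau\le\mathbb E[t_J\mathbf 1_{\mathcal E_J}]+C\big(\mathbb ER_J+\mathbb Et_J/L+\omega\big).\tag{18}$$
Here $\omega=\log L$ in general, and $\omega=1$ under (E) with $\theta$ interior.

### Proof of part (a)

Fix $\eta\in(0,1/4)$. Condition on $\mathcal F_k$ and apply (7). For large $L$ this gives $\mathbb Ee_{k+1}\le\eta\,\mathbb ER_k+C_\eta$. Likewise $\mathbb Ee_0=o(L)$.

By (16), $\mathbb ER_k\le C(3/4)^kL+4C_\eta$. Thus $\mathbb ER_J=o(L)$, and
$$\mathbb E[t_J\mathbf 1_{\mathcal E_J}]\le T^*\beta+\sum_{k\le J}\mathbb Ee_k\le T^*L+C\eta L+o(L).$$
Insert this in (18) and let $\eta\to0$. Theorem 1 gives the matching lower bound. In particular $\mathbb Et_J=O(L)$, which we use below. ∎

### Proof of part (b)

By (6) and (9), $\|\epsilon_k\|_2\le CL^{-1/2}$, and $\epsilon_k\le CL^{-1/8}$ on $\mathcal E_k$. Also $z_{k+1}\le2\|\Xi^{(k+1)}\|+\epsilon_k|b^{k+1}|_1$. Applying (8) conditionally on $\mathcal F_k$, we get
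$$\|e_{k+1}\|_2\le C\big(L^{-1/8}\|R_k\|_2+\|R_k\|_2^{1/2}+1\big),$$
$$\mathbb Ee_{k+1}\le C\big(L^{-1/2}\|R_k\|_2+\|R_k\|_2^{1/2}+1\big).$$
Put $y_k=1+\|R_k\|_2/r_k$. By (16), $y_{k+1}\le y_k(1+CL^{-1/8}+Cr_k^{-1/2})$. The product of these factors over $k<J$ is bounded. Since also $\|e_0\|_2\le C\sqrt L$,
$$\|R_k\|_2\le Cr_k,\qquad\mathbb Ee_k\le C\sqrt{r_k}.\tag{19}$$
By (16) and (18), for every $k\le J$,
$$\mathbb E\tau\le\mathbb E[(t_k+R_k)\mathbf 1_{\mathcal E_k}]+C\sqrt{r_k}+C\log L.\tag{20}$$
Taking $k=0$ proves the $O(\sqrt L)$ bound.

Now suppose $u^*$ is unique. Fix $k$ and put $X=(t_k+R_k-T^*\beta)\mathbf 1_{\mathcal E_k}/\sqrt L$. The bounds $R_j\le CL$ and $\|\epsilon_j\|_2\le CL^{-1/2}$ give $\|e_j\|_2\le C\sqrt L$. So $X_+$ is bounded in $L^2$.

For $j\le k$, Lemma 4 gives $|N^j+n^j|_1\le T^*L+o_P(L)$. Since $G_j\le N^j\cdot D+2\|\Xi_{N^j}\|$ and $v_j\le CL/\log L$, on $\mathcal E_j$ we also have
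$$\psi(N^j+n^j,\theta)\ge\beta-v_j-\epsilon_jR_j-2\|\Xi_{N^j}\|=L-o_P(L).$$
By uniqueness, $(N^j+n^j)/L\to u^*$ in probability. By induction,
$$N^k/L\to u^{(k)}:=(1-2^{-k})u^*+2^{-k}(2\bar D)^{-1}(1,\dots,1).$$
By Lemma 1(a), $u^{(k)}<u^*$ in every coordinate.

Let $w$ attain $\Phi(\beta-\Xi_{N^k})$. Again $w/L\to u^*$ in probability. So, with probability tending to one, $n=w-N^k$ is nonnegative and $|n|_1\le T^*r_k$. It satisfies $G_k+n\cdot D\ge\beta$ on $\Lambda$. Then (15) gives
$$t_k+R_k\le\Phi(\beta-\Xi_{N^k})+C\epsilon_kr_k+C.$$
By Lemma 1(b) and tightness of $\Xi_{N^k}/\sqrt L$,
$$X\le Y+o_P(1),\qquad Y=\mathbf 1_{\mathcal E_k}\max_{\nu\in\mathcal N}\frac{\nu(-\Xi_{N^k})}{\sqrt L}+C2^{-k}\sqrt L\,\epsilon_k .$$
On $\mathcal E_k$ we have $t_k\le C(k+1)L$, so $Y$ is bounded in $L^2$ by (8). Thus $(X-Y)_+$ is uniformly integrable, and its mean tends to zero. By (8) and (20),
$$\limsup_{\delta\to0}\frac{\mathbb E\tau-T^*L}{\sqrt L}\le\mathbb E\max_{\nu\in\mathcal N}\nu\big(\mathbb G^{u^{(k)}}\big)+C2^{-k/2}.$$
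As $k\to\infty$, the right side tends to $\kappa(\theta)$. Theorem 1 gives the reverse inequality. ∎

### Proof of part (c)

Let $x^k_m=\xi_{m,N^k_m}/N^k_m$. On $\mathcal E_k$, the estimate is interior and solves $\nabla A_m(\hat\theta^k_m)=\nabla A_m(\theta_m)+x^k_m$. So $\hat\theta^k$ is a smooth function of $x^k$, and $Z_k(n)=\psi(N^k+n,\hat\theta^k)$. Write $u(\cdot)=u_{1/\beta}(\cdot)$ and define the target plan
$$p^k=\beta u(\hat\theta^k)-N^k .$$

*Step 1: on $\mathcal E_k$, if $p^k$ is in the box, then $|n^k-p^k|\le1$.* Put $h(n)=|n|_1+|N^k+n|^2/\beta^2$. For $n$ in the box, the vector $n'$ of (17) satisfies
$$h(n')\le h(n)+3T^*\big(\beta-Z_k(n)\big)_+\le H_k(n).$$
The vector $(N^k+n')/\beta$ is feasible in the definition of $u(\hat\theta^k)$. Hence $H_k(p^k)=h(p^k)\le h(n')\le H_k(n)$, and $p^k$ minimizes $H_k$ over the box. Strong convexity gives
$$\beta^{-2}|n^k-p^k|^2\le H_k(n^k)-H_k(p^k)\le\beta^{-2}.$$

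*Step 2: the target plans halve.* Suppose $\mathcal E_{k+1}$ holds and $p^k$ is in the box. We have
$$x^{k+1}_m-x^k_m=\frac{\xi^{(k+1)}_m-b^{k+1}_mx^k_m}{N^{k+1}_m},\qquad N^{k+1}_m\ge n_0 .$$
By Step 1 and Lemma 2(b),
$$|p^{k+1}-\tfrac12p^k|\le C\big(1+|\xi^{(k+1)}|+L^{-1/8}|p^k|\big).\tag{21}$$
By Lemma 1(a) and (12), $p^0/r_0\in[2c_1,C_1]^M$ on $\mathcal E_0$, for some positive constants $c_1,C_1$.

For a constant $r_*\ge1$, let $s$ be the first $k$ at which one of the following occurs:

- $\mathcal E_k$ fails;
- $r_k\le r_*$;
- $k\ge1$ and $|\xi^{(k)}|>r_k^{7/8}$.

Then $s\le J$ is a stopping time. We claim that $p^k/r_k\in[c_1,2C_1]^M$ for all $k<s$. While this holds and $k+1<s$, (21) gives
$$|p^{k+1}/r_{k+1}-p^k/r_k|\le Cr_{k+1}^{-1/8}.$$
These increments sum to at most $Cr_*^{-1/8}$. Choosing $r_*$ so that this is at most $c_1$ proves the claim by induction.

*Step 3: few samples remain after stage $s$.* Let $I_k=\{s=k\}\cap\mathcal E_k$. For large $L$, $I_0$ is empty. For $k\ge1$, the event $\{s\ge k\}$ is in $\mathcal F_{k-1}$, and on it $|b^k|_1\le Cr_k$. Under (E) the score has all moments, so
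$$\mathbb E\big[|\xi^{(k)}|^{16}\mathbf 1\{s\ge k\}\big]\le Cr_k^8.$$
Hence $\mathbb P(I_k)\le Cr_k^{-6}$. (For $r_k\le r_*$ this bound is trivial.) On $I_k$, (21) gives $|p^k|\le C(r_k+|\xi^{(k)}|)$. By Cauchy–Schwarz and (19),
$$\mathbb E\big[|p^s|^2\mathbf 1_{\mathcal E_s}\big]\le C\sum_{k\le J}r_k^2\,r_k^{-3}\le C,\tag{22}$$
$$\mathbb E[(t_J-t_s)\mathbf 1_{\mathcal E_J}]\le\sum_{k\le J}\mathbb P(I_k)^{1/2}\sum_{j=k}^J\|R_j+M\|_2\le C\sum_{k\le J}r_k^{-2}\le C.\tag{23}$$

*Step 4: the fluctuation has mean zero.* Write $\xi=\xi_{N^s}$ and $\bar u=u(\theta)$. The vector $\bar u$ is deterministic, and $\bar u_m\ge1/\bar D$. On $\mathcal E_s$ we have $|x^s|\le C|\xi|/L$. By (12) and Lemma 2(a), there is a fixed vector $a=(a_m)_m$ with
$$t_s\le\beta T^*(\hat\theta^s)+C+|p^s|_1,\qquad T^*(\hat\theta^s)\le T^*+a\cdot x^s+C|x^s|^2 .$$
Lemma 2(b) gives $|N^s-\beta\bar u|\le|p^s|+C|\xi|$. Therefore
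$$\Big|\beta x^s_m-\frac{\xi_m}{\bar u_m}\Big|=\frac{|\xi_m|\,|\beta\bar u_m-N^s_m|}{N^s_m\bar u_m}\le\frac{C|\xi|\,(|p^s|+|\xi|)}L .$$
Combining these bounds, on $\mathcal E_s$,
$$t_s\le T^*\beta+\sum_m\frac{a_m\cdot\xi_m}{\bar u_m}+C\Big(1+|p^s|^2+\frac{|\xi|^2}L\Big).$$
By (4), $\mathbb E\xi=0$ and $\mathbb E|\xi|^2\le CL$. Consequently
$$\big|\mathbb E[\xi\mathbf 1_{\mathcal E_s}]\big|\le C\sqrt L\;\mathbb P(\mathcal E_J^c)^{1/2}=o(1).$$
With (22), this gives $\mathbb E[t_s\mathbf 1_{\mathcal E_s}]\le T^*\beta+C$. With (23), it gives $\mathbb E[t_J\mathbf 1_{\mathcal E_J}]\le T^*\beta+C$.

Finally, $\mathbb ER_J\le C$ by (19), and $\omega=1$ in (18). Hence $\mathbb E\tau\le T^*\beta+C$, as claimed. ∎
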